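# Average Reward as a Finite-Time Guarantee for Capacity-Constrained Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average reward cannot tell an agent that performs well at once from one that first performs poorly for a very long time. Kumar et al. (2023) hypothesized that a binding capacity constraint removes this defect, because a late-blooming agent wastes states. We ask how much total reward an average-optimal $N$-state agent can lose against the best $N$-state agent for a given horizon, when $N$ states are strictly better than $N-1$.

The loss can be arbitrarily large, even if observations two timesteps apart are independent. However, if the latent state of the environment is redrawn with probability $1/\tau$ at each timestep, the loss is bounded by a function of $\tau$ alone. The bound does not depend on the horizon, the capacity, the size of the environment, or the marginal value of capacity. We show that the worst-case loss is $\exp(\Theta(\tau\ln\tau))$. It falls to $\Theta(\tau^2\ln\tau)$ if some action preserves the distribution from which the latent state is redrawn.

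## 1 Introduction

Consider two forecasting systems with the same long-run accuracy. One is useful on its first day, and the other only after ten years. Average reward assigns them the same score. This matters for continual learning, which Kumar et al. (2023) frame as maximizing average reward with limited resources.

Appendix A of that monograph argues informally that the resource limit itself may solve the problem. Suppose that the agent has finitely many states and that additional states always help. A *late bloomer* seems to need states in which to spend its idle period, and an optimal agent would put those states to better use. This suggests a quantitative question: **how late can an optimal agent bloom when capacity is binding?**

An answer has to cover more than agents that count down a fixed delay. A state may be valuable in one rare situation and disastrous in all others. An agent may also encode idleness in the relation between its state and the environment. Moreover, as capacity grows, the value of the last state vanishes, so one might expect any guarantee to deteriorate.

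The table gives our answer. Regret is measured in total reward, against the best agent of the same capacity for each horizon.

| Environments | Worst-case regret of an optimal agent |
|---|---|
| Observations two timesteps apart are independent | unbounded |
| Latent state is redrawn with probability $1/\tau$ per timestep | $\exp(\Theta(\tau\ln\tau))$ |
| As in the previous row, and some action preserves the redraw distribution | $\Theta(\tau^2\ln\tau)$ |

The last class contains the coin replacement environment that Kumar et al. use to illustrate their hypothesis.

Earlier work on partially observable Markov decision processes shows that finite memory suffices for nearly optimal average reward (Yu and Bertsekas, 2008; Chatterjee et al., 2022), and that one strategy can be nearly optimal for all discount factors close to one (Rosenberg et al., 2002). These results do not hold capacity fixed. Bias bounds such as those of Xiong et al. (2021) concern the Bellman equation on beliefs, which does not describe optimal $N$-state agents. Kutay et al. (2026) and Wen et al. (2025) study the performance lost to a capacity limit, and Abel et al. (2023) study what it means for a bounded agent to converge.

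The closest models are those of Hellman and Cover (1970), who show that an optimal $N$-state learner need not exist in a static environment, and Monte and Said (2014), who study optimal small memories in a changing one. We know of no earlier finite-time guarantee for optimal $N$-state agents that is uniform in $N$.

Section 2 formulates the question and shows that binding capacity is not sufficient on its own. Section 3 proves the upper bounds. Section 4 presents environments that match them, which we analyze in Appendix A.

## 2 Capacity and Finite-Time Regret

### 2.1 Agents

Following Section 3 of Kumar et al. (2023), an agent has a set of states $\mathcal U$, an initial state $U_0$, and time-invariant kernels
$$A_t\sim\pi(\cdot\mid U_t),\qquad U_{t+1}\sim\psi(\cdot\mid U_t,A_t,O_{t+1}).$$
Randomization does not consume states. We refer to the whole agent as $\pi$, and call it an *$N$-state agent* if $|\mathcal U|\le N$. Rewards lie in $[0,1]$. Let
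$$V_{\pi,T}=\mathbb E_\pi\sum_{t=0}^{T-1}R_{t+1},\qquad \bar r_\pi=\liminf_{T\to\infty}\frac{V_{\pi,T}}T.$$
Write $V^*_{N,T}$ and $\bar r_N$ for their suprema over $N$-state agents, with $\bar r_0=-\infty$.

An $N$-state agent is *optimal* if $\bar r_\pi=\bar r_N$. Capacity *gates performance at $N$* if $\bar r_N>\bar r_{N-1}$. We study
$$\operatorname{Regret}_N(\pi)=\sup_{T\ge1}\Big(\underbrace{V^*_{N,T}}_{\text{tuned to the horizon}}-\ V_{\pi,T}\Big).$$

The expected discounted return equals $(1-\gamma)\sum_{T\ge1}\gamma^{T-1}V_{\pi,T}$. A bound on regret therefore also bounds the shortfall in discounted return, for all $\gamma\in[0,1)$ at once.

### 2.2 Gating Is Not Enough

**Example 1 (echo).** Let $X_0,X_1,\ldots$ be iid with $\mathbb P(X_t=x)=2^{-x}$ for integers $x\ge1$. The observation is $O_{t+1}=(X_t,X_{t+1})$, and the reward is $R_{t+1}=\mathbf 1(A_t=X_t)$.

**Theorem 1.** *In Example 1, capacity gates performance at every $N$. For each $N\ge2$, there are optimal deterministic $N$-state agents with arbitrarily large regret.*

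*Proof.* The expected reward at any timestep is at most $\sum_x2^{-x}\max_u\pi(x\mid u)$. These maxima lie in $[0,1]$ and sum to at most $N$, so $\bar r_N\le1-2^{-N}$. Let $e(x)=\min(x,N)$. The agent with $U_0=N$, $A_t=U_t$ and $U_{t+1}=e(X_{t+1})$ attains this bound, which proves gating.

Fix $n\ge N$ and change the update as follows. If $U_t\ne e(X_t)$ and $X_t\le n$, move to the smallest state other than $e(X_{t+1})$. Otherwise move to $e(X_{t+1})$.

Say that the agent is asleep if $U_t\neq e(X_t)$, in which case it earns nothing. For $t\ge1$, being asleep is independent of $X_t$ and has probability $\mathbb P(X_0<N)(1-2^{-n})^{t-1}$. Hence the new agent is optimal, while its total shortfall against the first agent tends to at least $(1-2^{-N})2^{n-1}$. ∎

This agent has no states reserved for sleeping. It remembers that it is asleep by disagreeing with the environment.

### 2.3 Renewing Environments

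Fix $q\in(0,1/2]$ and let $\tau=1/q$. A *renewing environment* has a latent state $S_t$ in an arbitrary measurable space, with $S_0\sim\nu$. Given $(S_t,A_t)$, a fixed kernel generates $(O_{t+1},R_{t+1},S^-_{t+1})$. An independent coin then declares time $t+1$ a *renewal* with probability $q$. At a renewal, $S_{t+1}$ is drawn afresh from $\nu$. Otherwise $S_{t+1}=S^-_{t+1}$. Time $0$ counts as a renewal.

The agent need not observe renewals or rewards. Replacing each reward by its conditional expectation given the history yields a reward function in the sense of Kumar et al. (2023), without changing any $V_{\pi,T}$.

An action is a *rest action* if playing it when $S_t\sim\nu$ gives $S^-_{t+1}\sim\nu$.

**Example 2 (coin replacement).** An agent chooses which of two coins to toss. At each timestep, independently, coin $a$ is replaced with probability $q_a>0$ by a draw from its prior. Let $\nu$ be the product of the priors. This environment is renewing with $q=\min(q_1q_2,1/2)$. Every pattern of replacements preserves $\nu$, so every action is a rest action.

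> **Summary.** Regret compares an agent with all agents of the same capacity at all horizons. Gating and rapid mixing together do not bound it. In a renewing environment, the latent state can be redrawn at any moment, whatever state the agent is in.

## 3 Repairing a Late Bloomer

We show that an agent with a very costly starting state can be improved without adding states. Overwriting dominated states of a controller is an idea from the policy iteration of Hansen (1998). Here a costly state need not be dominated by any existing state, so we must build its replacement.

### 3.1 Certificates

Fix an agent and a target $g\in[0,1]$. Let $\sigma\geq 1$ be the first renewal after time $0$, and let $\mathbb E_u$ refer to $U_0=u$. Define
$$K(u,u')=\mathbb P_u(U_\sigma=u'),\qquad c(u)=\mathbb E_u\sum_{t<\sigma}(g-R_{t+1}),\qquad \mathcal TD=c+KD.$$
Then $|c|\le\tau$. The renewal coin at time $t$ is independent of $U_t$ and of all earlier coins. Therefore, for every function $f$,
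$$\mathbb E_u\sum_{t=1}^{\sigma}f(U_t)=\tau\,Kf(u).\tag{1}$$

A *certificate for $g$* is a function $D\ge0$ with $\mathcal TD\le D$. It is *strict* if the inequality is strict at some state. The next lemma adapts standard facts about the Poisson equation (Puterman, 1994).

**Lemma 2.**

1. *A certificate gives $V_{\pi,T}\ge Tg-\max D-\tau$. If $\mathcal TD=D$, then $|V_{\pi,T}-Tg|\le\max D+\tau$.*
2. *Each recurrent class of $K$ is itself an agent. When $g$ is its average reward, $\mathcal TD=D$ has a solution on the class with $\min D=0$. Moreover, $\bar r_\pi$ is a convex combination of the average rewards of these classes.*
3. *If an $N$-state agent has a strict certificate for $g$, then $\bar r_N>g$ or $\bar r_{N-1}\ge g$.*

*Proof.* Let $T'$ be the first renewal at or after $T$. It is among the first $T$ renewals after time $0$. Optional stopping along renewals gives
$$\mathbb E_u\Big[\sum_{t<T'}(g-R_{t+1})+D(U_{T'})\Big]\le D(u),$$
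with equality if $\mathcal TD=D$. Since $\mathbb E[T'-T]\le\tau$, part 1 follows.

By (1), an agent that is in a recurrent class at a renewal stays there at all later timesteps. Let $\mu$ be the stationary distribution of the class. The Poisson equation is solvable for the unique $g$ with $\mu c=0$, and by part 1 this $g$ is the average reward of the class. The chain $K$ eventually enters a recurrent class, which proves part 2.

For part 3, take any recurrent class. The certificate gives $\mu c\le0$, so the class has average reward at least $g$. If it contains a state where the certificate is strict, then $\mu c<0$. Otherwise it has at most $N-1$ states. ∎

In particular, $K$ is irreducible for any $N$-state agent with $\bar r_\pi>\bar r_{N-1}$. Below, $K'$ and $\mathcal T'$ refer to a modified agent.

**Lemma 3.** *Modify an agent by redirecting each transition into a set $Z$, independently with probability $\delta$. If $0\le f\le b$, then*
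$$\mathcal T'f(u)\le\mathcal Tf(u)+\delta\tau(b+\tau)K(u,Z).$$

*Proof.* Couple the agents until the first redirection, using the same renewals throughout. By (1), a redirection occurs by time $\sigma$ with probability at most $\delta\tau K(u,Z)$. After it, the expected remaining rewards differ by at most $\tau$, and the terminal values differ by at most $b$. ∎

### 3.2 The Repair

Let $k=\lceil2\log_2(4\tau)\rceil$, so that $2^{-k}\le q^2/16$. Let $B$ be the smallest applicable number among
$$4N\tau^2,\qquad \underbrace{(12k+14)\tau^2}_{\text{if there is a rest action}},\qquad (32k+34)\tau^3(4\tau)^{4\tau}+4k\tau^2.\tag{2}$$
Uniformly in $N$, we have $B\le\exp(O(\tau\ln\tau))$ in general and $B=O(\tau^2\ln\tau)$ with a rest action.

**Lemma 4 (repair).** *Consider an $N$-state agent and a function $D$ with $\min D=0$. Suppose that $\mathcal TD(u)\le D(u)$ whenever $D(u)\le B$. Then some agent with at most $|\mathcal U|$ states has a certificate for $g$ with values in $[0,B]$. If $\max D>B$, this certificate can be taken to be strict.*

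*Proof.* We may assume $\max D>B$. Choose $u_0$ with $D(u_0)=0$. In each of two cases we select a threshold $x$, call a state *deep* if $D(u)>x$, and call it *shallow* otherwise.

**Case 1: some interval $(x,x+4\tau^2]\subseteq[0,B]$ contains no value of $D$.** By the pigeonhole principle, this always happens if $B=4N\tau^2$.

Let $Z$ be the set of deep states, $b=x+2\tau$, and $D'=\min(D,b)$. Redirect each transition into $Z$ to $u_0$ with probability $\delta=2\tau/b$.

Since $(1-\delta)b=x$, the expected value of $D'$ after any transition is at most $x$. For deep $u$, this gives $\mathcal T'D'(u)\le\tau+x<D'(u)$. For shallow $u$, Lemma 3 gives
$$\mathcal T'D'(u)\le\mathcal TD(u)-\underbrace{(4\tau^2-2\tau)K(u,Z)}_{\text{saved by truncation}}+\underbrace{3\tau^2K(u,Z)}_{\text{cost of redirection}}\le D'(u).$$

**Case 2: every such interval contains a value of $D$.** We will choose $x\le B-4k\tau^2$, so there are at least $k$ deep states. Replace the deep states by $k$ waiting states $z_1,\ldots,z_k$, and send every transition into a deep state to $z_1$.

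The waiting states ignore observations and play one fixed action. When $B$ is the second number in (2), we take this to be a rest action. At each timestep, $z_i$ advances to $z_{i+1}$ with probability $q$, where $z_{k+1}=u_0$.

Let $\zeta$ be the first renewal at which the new agent is in a shallow state. Define
$$D'(u)=\mathbb E_u[2\zeta+D(U_\zeta)],\qquad v=\sup_s\mathbb E[2\zeta+D(U_\zeta)\mid S_0=s,\ U_0=z_1].$$
Thus $D'=D$ on shallow states. We claim that it suffices to find $x$ with
$$v\le qx-\tau.\tag{3}$$

Assume (3). From a waiting state, the agent reaches $u_0$ in at most $k\tau$ timesteps on average. Within $\tau$ more on average, it reaches time $\zeta$ or returns to $z_1$. Hence $D'(z_i)\le2(k+1)\tau+x\le B$. Also,
$$D'(z_i)=2\tau+K'D'(z_i)>\mathcal T'D'(z_i).$$

From a shallow state $u$, couple the two agents until the old one first enters a deep state. Suppose this happens at a time $t\le\sigma$, and condition on everything before the renewal coin at $t$. With probability $q$ we have $\sigma=t$, so the remaining contribution to $\mathcal TD(u)$ is at least $qx-\tau$. The remaining contribution to $\mathcal T'D'(u)$ is at most $v$. Thus $\mathcal T'D'(u)\le\mathcal TD(u)\le D'(u)$, which proves the claim.

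*Bounding $v$.* Under the fixed action, the latent chain has a stationary distribution $\nu'\ge q\nu$. After $w$ timesteps from any state, it is within total variation distance $(1-q)^w$ of $\nu'$. The time $W$ needed to go from $z_1$ to $u_0$ is independent of this chain, and
$$\mathbb E(1-q)^W=\Big(\frac{1-q}{2-q}\Big)^k\le2^{-k}.$$

Consider a *trial*, in which the old agent starts at $u_0$ with $S_0\sim\nu'$ and runs until $\sigma$. For this trial, let
$$Y=\max_{1\le t\le\sigma}D(U_t),\qquad F(x)=\mathbb P(Y\le x).$$
Up to total variation distance $2^{-k}$, the new agent performs a trial after each wait. If $Y>x$, it returns to $z_1$. Otherwise it reaches a renewal in a shallow state. A renewal exactly on arrival at $u_0$ only lowers the cost, because $D(u_0)=0$.

If $F(x)>2^{-k}$, each round succeeds with probability bounded away from zero. Then $v$ is finite, and conditioning on the first round gives
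$$v\le\frac{2(k+1)\tau+\mathbb E[D(U_\sigma);\,Y\le x]+2^{-k}x}{F(x)-2^{-k}}.\tag{4}$$
Furthermore, $\mathcal TD(u_0)\le0$ and (1) imply that, when $S_0\sim\nu$,
$$\mathbb E_{u_0}D(U_\sigma)\le\tau,\qquad \mathbb E_{u_0}Y\le\tau^2.\tag{5}$$

*Choosing $x$ with a rest action.* Here $\nu'=\nu$. Take $x=(8k+14)\tau^2$. By (5), the denominator in (4) is at least $1/2$, and
$$v\le(4k+6)\tau+qx/2=qx-\tau.$$

*Choosing $x$ in general.* Let $x_0=(32k+34)\tau^3$ and $x_1=x_0(4\tau)^{4\tau}$, and define
$$J(x)=\mathbb E(x-Y)^+=\int_0^xF(y)\,dy.$$
Since $\nu'\ge q\nu$, (5) gives $F(x_0)\ge J(x_0)/x_0\ge q/2$.

Some $x\in[x_0,x_1]$ satisfies $\mathbb E[Y\mid Y\le x]\le qx/4$. Otherwise $J(x)<(1-q/4)xF(x)$ throughout the interval, so $\ln(J(x)/x)$ has derivative at least $q/(4x)$ almost everywhere. That would give
$$1\ge\frac{J(x_1)}{x_1}\ge\frac q2\Big(\frac{x_1}{x_0}\Big)^{q/4}=2.$$
For such an $x$, the denominator in (4) is at least $F(x)/2\ge q/4$. Since $D(U_\sigma)\le Y$,
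$$v\le8(k+1)\tau^2+\frac{qx}2+\frac{qx}4\le qx-\tau.\qquad∎$$

### 3.3 Finite-Time Guarantees

**Theorem 5.** *In a renewing environment, the following hold for all $N$ and $T$.*

1. *$V^*_{N,T}\le T\bar r_N+B+\tau$.*
2. *If capacity gates performance at $N$, every optimal $N$-state agent satisfies*
$$\operatorname{Regret}_N(\pi)\le2B+2\tau.$$
3. *Every $N$-state agent with $\bar r_\pi>\bar r_{N-1}$, whether optimal or not, satisfies $|V_{\pi,T}-T\bar r_\pi|\le2\tau B$.*
4. *If the action and observation sets are finite, an optimal $N$-state agent exists.*

*Proof.* **Part 1.** We may assume $\bar r_N<1$. Fix an $N$-state agent and $g\in(\bar r_N,1]$. Let $W_0=0$ and $W_{n+1}=\max(0,KW_n-c)$. Then $W_n$ is the largest expected sum of the terms $R_{t+1}-g$ obtainable by stopping at time $0$ or at one of the next $n$ renewals.

The sequence $W_n$ is nondecreasing, so $W_n\le KW_n-c$ wherever $W_n>0$. If $\max W_n>B$, then $D=\max W_n-W_n$ satisfies the hypothesis of Lemma 4. This gives $\bar r_N\ge g$, a contradiction.

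Hence $W_T\le B$. Stopping at the first renewal at or after $T$ gives $V_{\pi,T}-Tg\le B+\tau$. Now let $g\downarrow\bar r_N$.

**Part 2.** The matrix $K$ is irreducible. Solve $\mathcal TD=D$ with $g=\bar r_N$ and $\min D=0$. If $\max D>B$, Lemma 4 produces a strict certificate, which contradicts part 3 of Lemma 2. Thus $V_{\pi,T}\ge T\bar r_N-B-\tau$. Combine this with part 1.

**Part 3.** Again $K$ is irreducible. Solve $\mathcal TD=D$ with $g=\bar r_\pi$ and $\min D=0$. Let $b=B+\tau$, and suppose that some state $w$ has $D(w)\ge b+\tau(b+\tau)$. Delete $w$ and redirect its incoming transitions to another state.

By Lemma 3, $f=\min(D,b)$ satisfies $\mathcal T'f(u)\le f(u)$ whenever $f(u)\le B$. Lemma 4 then gives $\bar r_{N-1}\ge g$, a contradiction. So $\max D+\tau<b+\tau(b+\tau)+\tau\le2\tau B$, and Lemma 2 applies.

**Part 4.** By Lemma 2, there are irreducible $N$-state agents with average rewards $g_i\to\bar r_N$. Lemma 4 turns them into agents with certificates for $g_i$ that take values in $[0,B]$.

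Pass to a subsequence along which the number of states is constant and the kernels and certificates converge. Both $c$ and $K$ are continuous in $(g,\pi,\psi)$, because truncating $\sigma$ approximates them uniformly by polynomials. The limiting agent therefore has a certificate for $\bar r_N$. ∎

Part 3 makes precise the idea that late bloomers waste capacity. If an agent's expected total reward ever falls more than $2\tau B$ behind its own long-run pace, then removing a state from its budget need not lower average reward.

> **Summary.** In a renewing environment, gating makes every optimal agent nearly optimal at every horizon and discount factor. An agent with a very costly state can either be given occasional resets, or have its costly states turned into a timer that waits for a renewal.

## 4 Optimal Agents That Bloom Late

We now show that both capacity-free rates in (2) are necessary. The environment makes each agent state too valuable to be reused as a timer. The construction is in the spirit of Neyman (1985), where an automaton's states are kept too busy to carry out a profitable deviation.

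**Example 3 (drill).** Fix integers $L$ and $Q$. Let $n_\ell=Q^{L-\ell}$ for $0\le\ell\le L$, and let $N=\sum_\ell n_\ell$. An action is a pair $a=(\ell,y)$, with *level* $\ell(a)=\ell$ and *label* $y\in\{1,\ldots,n_\ell\}$.

Each observation consists of a *command* in $\{\downarrow,0,\ldots,L\}$ and fresh independent uniform labels $y_0,\ldots,y_L$, one for each level. It *requests* the next action $\hat A_{t+1}=(\ell,y_\ell)$. Here $\ell$ is the command if that is a number, and $\ell=\max(\ell(A_t)-1,0)$ if the command is $\downarrow$. Timestep $t$ is *obedient* if $A_t=\hat A_t$.

The latent state is either $\star$ or a pair consisting of a mode and the current request. Renewals lead to $\star$. Let $p_\downarrow=1/2$ and $p_\ell=n_\ell/(2N)$. The dynamics are as follows, where $\Lambda$ is drawn afresh each time it is used.

| $S_t$ | Timestep | Command | Next mode | Reward |
|---|---|---|---|---|
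| $\star$ | any | $\downarrow$ | descent | 0 |
| any mode | disobedient | $\downarrow$ | ambush | 0 |
| ambush | obedient | $\max(\Lambda,\ell(A_t))$ | descent | 0 |
| descent | obedient | $\downarrow$ | descent | 0 |
| drill | obedient | drawn from $p$ | drill | 1 |

If the next mode would be descent and the next request has level $0$, the mode becomes drill instead. There are two versions.

- **Version I.** Let $L=\lfloor\tau^{\tau/250}\rfloor$ and $\beta=250q$, and let $\mathbb P(\Lambda\le i)=(i/L)^\beta$ for integers $0\le i\le L$.
- **Version II.** Let $L=\lfloor\tau^2\ln\tau/140\rfloor$ and $\Lambda=\lfloor\tau^2/70\rfloor$. Add a rest action of level $0$, which is never requested. It follows the table, except that playing it at $\star$ leaves the latent state at $\star$.

The *obedient agent* stores each request and then plays it. It has $N$ states.

**Theorem 6.** *Let $\tau$ be sufficiently large, and let $Q$ be sufficiently large given $\tau$. In both versions, capacity gates performance at $N$. The obedient agent started at level $L$ is optimal and has regret at least $L/2$.*

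*Proof.* See Appendix A. ∎

To see where the rates come from, note that the agent cannot tell whether a $\downarrow$ command belongs to the drill or follows a renewal. Disobeying at level $m$ therefore saves about $qm$. With a rest action, recovering from disobedience costs about $\tau\ln\tau$, which sustains obedience up to level $\tau^2\ln\tau$. Without one, the power law of $\Lambda$ makes recovery cost a large multiple of $qm$ at every scale $m\le L$.

> **Summary.** By Theorems 5 and 6, the worst-case regret of an optimal agent under gating is $\exp(\Theta(\tau\ln\tau))$ over all renewing environments. It is $\Theta(\tau^2\ln\tau)$ over those with a rest action.

## 5 Conclusion

**Summary.** Binding capacity does not by itself make average reward a sufficient objective. Together with renewal, it yields a finite-time guarantee that holds uniformly over capacities and horizons. The worst-case guarantee is nearly quadratic in the renewal time if the agent can wait without disturbing the environment, and exponential otherwise.

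**Future Research.** Our lower bounds use very large capacities, delayed consequences and unobserved rewards. Sharper bounds may hold for bandits and supervised learning. Our upper bounds use randomized agents, and they do not cover Gaussian AR(1) environments, which have no uniform renewal probability.

## Appendix A: Analysis of the Drill Environment

Throughout, $O(\cdot)$ and $o(\cdot)$ refer to $Q\to\infty$ with $\tau$ and $L$ fixed, uniformly over agents. Sums over $a$ exclude the rest action.

### A.1 Comparing with the Obedient Agent

Let $M_t$ be the mode of $S_t^-$, or $\star$ if $S_t^-=\star$. Call timestep $t\ge1$ *loyal* if it is obedient and either $M_t$ is drill or $t-1$ is loyal. Timestep $0$ is not loyal. The table implies three facts.

- Only loyal timesteps are rewarded.
- A loyal timestep is followed by drill or descent.
- Every run of loyal timesteps begins in drill at level $0$.

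A *mutiny* is a maximal run of non-loyal timesteps that follows a loyal one. It begins with disobedience.

The agent state, $S_t^-$, the request and the loyalty of the previous timestep form a finite Markov chain. We work with its two-sided stationary version whose marginal is the Cesàro limit of the original marginals. Its expected reward is $\bar r_\pi$. Define
$$\epsilon=\mathbb P(\text{a mutiny starts at }t),\qquad\omega=\mathbb P(t\text{ is not loyal}).$$
By stationarity, mutinies are almost surely finite and also end at rate $\epsilon$.

Suppose that $t-1$ is loyal and $\ell(\hat A_t)=\ell\ge1$. Tracing back through $\downarrow$ commands, we reach within $L$ timesteps a drill command of at least $\ell$. If $M_t$ is descent, this command is at least $\ell+1$. Since labels are uniform, for every $\ell$ and $a$,
$$\begin{aligned}\mathbb P(t-1\text{ loyal},\ \ell(\hat A_t)\ge\ell)&=O(Q^{-\ell}),\\ \mathbb P(t-1\text{ loyal},\ M_t=\text{descent},\ \hat A_t=a)&=O\big(1/(QN)\big).\end{aligned}\tag{6}$$
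In particular, the obedient agent has average reward $g=1-q-o(1)\ge3/4$ from every initial state.

Under obedience, the mode and the requested level form a Markov chain that reaches $(\text{drill},0)$ from everywhere. Let $\Phi$ solve its Poisson equation for the cost $g-R_{t+1}$, with $\Phi(\text{drill},0)=0$. For $\ell\ge1$, we have $\Phi(\text{descent},\ell)=g\ell$. Subtracting the equation at $(\text{drill},0)$ from that at $(\text{drill},\ell)$ gives
$$\Phi(\text{drill},\ell)=qg(\ell-1)+\tfrac{1-q}2\,\Phi(\text{drill},\ell-1),$$
so $0\le\Phi(\text{drill},\ell)\le2q\ell$.

For any agent, write $\Phi_t=\Phi(M_t,\ell(\hat A_t))$ where this is defined. On a loyal timestep, $g-R_{t+1}$ and $\Phi_t-\Phi_{t+1}$ have the same conditional mean. Also, $\Phi_t=0$ when a loyal run begins. Stationarity therefore gives
$$g-\bar r_\pi=\underbrace{g\omega}_{\text{cost}}-\underbrace{\mathbb E[\Phi_t;\ \text{a mutiny starts at }t]}_{\text{savings}}.\tag{7}$$

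From now on, fix an $N$-state agent with $\bar r_\pi\ge g$. We will show that $\epsilon=0$.

### A.2 Counting States

Let $d(u,a,c)$ be the probability that the agent disobeys next, after playing $a$ in state $u$ and receiving command $c$ with uniform labels. Let $\bar d(u,a)=\sum_cp_c\,d(u,a,c)$.

For each $a$, consider the event that $t-1$ is rewarded, its command is $\ell(a)$, and $\hat A_t=a$. These events are disjoint, and each has probability $\bar r_\pi/(2N)\ge3/(8N)$. Given this event and $U_t=u$, a mutiny starts at $t$ or $t+1$ with probability at least
$$(1-q)\big[1-\pi(a\mid u)(1-\bar d(u,a))\big].$$
Hence
$$2\epsilon\ge\frac1{4N}\sum_a\Big[1-\max_u\pi(a\mid u)(1-\bar d(u,a))\Big].$$
Bound each maximum by a sum and use $\sum_{a,u}\pi(a\mid u)\le|\mathcal U|$. This gives
$$N-|\mathcal U|+\sum_{a,u}\pi(a\mid u)\bar d(u,a)\le8N\epsilon.\tag{8}$$

### A.3 What Disobedience Saves

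Suppose that $\epsilon>0$. Let $m$ be the largest integer in $\{1,\ldots,L\}$ with $\epsilon Q^{2m+1}\le1$, and let $m=0$ if there is none. If $m<L$, then $\epsilon>Q^{-2m-3}$. By (6), mutinies whose initial request has level above $2m+3$ occur at rate $o(\epsilon)$.

A mutiny can start at $t+1$ with $M_{t+1}=\text{descent}$ in two ways.

- **$M_t$ is drill and $t$ is a renewal.** Without a renewal, the same command $\downarrow$ arises with probability $(1-q)/2$, and the agent responds to it in the same way. This case has probability at most $2q\epsilon/(1-q)\le3q\epsilon$.
- **$M_t$ is descent.** By (6) and (8), this case has probability at most
$$O\big(1/(QN)\big)\sum_{a,u}\pi(a\mid u)\,d(u,a,\downarrow)=o(\epsilon).$$

The savings in (7) are therefore at most $(5q(2m+3)+o(1))\epsilon$. Since $\bar r_\pi\ge g\ge3/4$, we get $\omega<35q\max(m,1)\epsilon$. Because $\omega\ge\epsilon$ and $\tau$ is large, it follows that $m\ge1$ and
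$$\omega<35qm\epsilon.\tag{9}$$

### A.4 What Disobedience Costs

A *slip* occurs at $t$ if $t-1$ is not loyal, $t$ is obedient, $t+1$ is disobedient, and both $\hat A_t$ and $\hat A_{t+1}$ have level at most $m$. For $\ell(a)\le m$, fresh labels give $\mathbb P(t-1\text{ not loyal},\ \hat A_t=a)\le\omega/n_m$. Every command that can occur in a slip has $p_c\ge p_m$. So (8) gives
$$\mathbb P(\text{slip at }t)\le\frac{8N\epsilon\,\omega}{n_mp_m}=O(\epsilon Q^{2m}\omega)=o(\omega).\tag{10}$$

An *attempt* occurs at $t$ if $t-1$ is disobedient, $t$ is obedient, and $\ell(\hat A_t)\le m$. Let $\alpha$ be its probability. The attempt is *ambushed* if $S_t$ is in ambush mode, and *caught* if in addition $\Lambda\le m$. Let $j$ be the number of consecutive rest actions immediately before $t-1$, so $j=0$ in Version I.

The actions at times $t-1-j,\ldots,t-1$ are disobedient, so their commands are $\downarrow$ whether or not renewals occur. An attempt with a given $j$ is therefore independent of the $j+2$ renewal coins at times $t-1-j,\ldots,t$. It is ambushed exactly when none of these coins renews. Thus
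$$\mathbb P(\text{ambushed}\mid\text{attempt},\,j)=(1-q)^{j+2}.\tag{11}$$

A caught attempt is followed by at least $\Lambda$ obedient, non-loyal timesteps, unless a slip interrupts them. Renewals do not shorten this descent. Distinct attempts have disjoint runs of obedience after them and disjoint runs of rest before them. Counting these non-loyal timesteps and using (10),
$$\mathbb E\big[j+\Lambda\mathbf 1(\text{caught});\ \text{attempt at }t\big]\le\omega+L\,\mathbb P(\text{slip at }t)=(1+o(1))\omega.\tag{12}$$

Finally, let $t-1$ be the last disobedient timestep of a mutiny. From $t$ until loyalty resumes at level $0$, the level falls by at most one per timestep. If it ever exceeds $m$ in this stretch, the mutiny lasts at least $m$ timesteps, and such mutinies occur at rate at most $\omega/m$. Otherwise $t$ is an attempt that is caught or not ambushed. Hence
$$\epsilon\le\frac\omega m+\mathbb P(\text{an attempt at }t\text{ that is caught or not ambushed}).\tag{13}$$

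**Version I.** Let $G=(m/L)^\beta$. Then $G\ge L^{-\beta}\ge q$, and
$$\mathbb E[\Lambda;\,\Lambda\le m]\ge\int_0^my\,d(y/L)^\beta=\frac{\beta}{1+\beta}\,mG.$$
For large $\tau$, (11) and (12) give $\alpha G\le2\omega/(\beta m)$. By (11) and (13),
$$\epsilon\le\frac\omega m+\alpha(G+2q)\le\frac{7\omega}{\beta m}.$$
Since $\beta=250q$, this contradicts (9).

**Version II.** First suppose that $m\le\Lambda$. A mutiny containing no renewal can end only through an ambush followed by a full descent, so it lasts at least $\Lambda$ timesteps. Renewals at non-loyal timesteps occur at rate $q\omega$. Thus $\epsilon\le q\omega+\omega/\Lambda\le2q\omega$. This gives $\omega\ge\tau\epsilon/2\ge35qm\epsilon$, contradicting (9).

Now suppose that $m>\Lambda$, so every ambushed attempt is caught. For large $\tau$ and all $j\ge0$,
$$j+(1-q)^{j+2}\Lambda\ge\tfrac12\tau\ln\tau,$$
because the second term is at least a constant multiple of $\tau^{3/2}$ when $j\le\frac12\tau\ln\tau$. By (11) and (12), $\alpha\le3\omega/(\tau\ln\tau)$. Then (13) gives $\epsilon\le4\omega/(\tau\ln\tau)$. Thus $\omega\ge35qL\epsilon$, again contradicting (9).

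### A.5 Completing the Proof of Theorem 6

Every $N$-state agent with $\bar r_\pi\ge g$ therefore has $\epsilon=0$. By (7), its average reward equals $g$. By (8), it has exactly $N$ states. Hence $\bar r_N=g$. Part 4 of Theorem 5 shows that $\bar r_{N-1}$ is attained, so $\bar r_{N-1}<g$.

Started at level $L$, the obedient agent earns nothing during its first $L$ timesteps. Started at level $0$, it is in drill at level $0$ at time $1$. Since $\Phi\ge0$, it then earns at least $g(L-1)$ in expectation over the same horizon. The first agent is optimal and has regret at least $g(L-1)\ge L/2$. ∎
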